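\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathrm T}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}

\title{Exactness of the Extended Plefka Expansion\\ on a Given Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Plefka expansion replaces coupled stochastic differential
equations by single-site equations with memory and coloured noise. Bravi,
Sollich and Opper showed that it is exact for stationary linear dynamics with
Gaussian random couplings. We determine the networks on which it is exact,
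without assuming any randomness of the couplings. For every coupling matrix of
bounded norm, and for nonlinear, transient dynamics, we bound the error in the
single-site path laws, correlations and responses. The bound is linear in the
size of the couplings and in the signed weights of the feedback and
feed-forward loops of the network. Conversely, exactness for all local dynamics
forces these quantities to vanish. Loops of length two can be accommodated by
keeping the memory term nonlinear. For Gaussian couplings of any symmetry the
equations so corrected have error of the optimal order $N^{-1/2}$. The original
equations, which were expected to be exact for nonlinear gain functions too,
have this property only when the couplings are fully asymmetric.
\end{abstract}

\section{Introduction}

Mean field equations of Thouless--Anderson--Palmer (TAP) type \cite{tap} take
one particular coupling matrix as input and return a prediction for each site.
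Plefka \cite{plefka} obtained them from a weak coupling expansion, and dynamical
versions were derived by Biroli \cite{biroli} and by Roudi and Hertz
\cite{roudi}. No disorder average enters these derivations. One would therefore
like a criterion for their validity that refers only to the matrix at hand.

Bravi, Sollich and Opper \cite{bso} developed an extended Plefka expansion for
stochastic differential equations, in which local correlations and responses
are constrained along with the means. Their main exactness result concerns
linear dynamics with Gaussian couplings of variance $1/N$ and symmetry parameter
$\eta\in[-1,1]$: as $N\to\infty$, the expansion reproduces the site-averaged
stationary response and correlation. They also expected exactness in the
transient regime, and for drifts $\sum_jK_{ij}g_j(x_j)$ with nonlinear $g_j$
whenever the couplings are weak and long-ranged.

Most rigorous work treats random ensembles. Ben Arous and Guionnet \cite{bag}
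established the mean field limit of Gaussian spin glass dynamics, and Dembo and
Gheissari \cite{dg} proved universality for linear interactions. Erd\H{o}s,
Kr\"uger and Renfrew \cite{ekr} analysed linear equations with general elliptic
correlations. Han \cite{han} gave entrywise results for discrete-time iterations
with a variance profile. Arnese and Hu \cite{ah} recently obtained the rate
$N^{-1/2}$ for the quenched law of a spin, for independent identically
distributed couplings.

Beyond independent entries, universality is known for classes of delocalised
matrices that mimic orthogonally invariant ones \cite{dls,wzf,fmww}. The work
closest to ours is that of Gorini, Jones, Kunisky and Pesenti \cite{gjkp}, on
polynomial iterations with symmetric matrices, including deterministic ones.
When all non-cactus diagrams of the matrix vanish in the limit, they express the
Onsager correction through weighted sums over simple cycles. The role of such
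cycles in the static Plefka expansion was recognised in \cite{pp,maillard}.
These results give sufficient conditions. We know of no earlier converse, and no
earlier error bound for the dynamical TAP equations that holds for an arbitrary
matrix.

This paper provides both. Theorem~\ref{th:bound} bounds the error at finite $N$
for any matrix of bounded norm. The bound involves only the fourth powers of the
entries and two kinds of simple cycle; no other diagram has to be controlled.
Theorem~\ref{th:iff} shows that the resulting conditions for exactness are
necessary. The expectation of \cite{bso} about transients turns out to be
correct. The one about nonlinear gains holds in the Gaussian ensemble if and only
if $\eta=0$.

Section~\ref{sec:epe} recalls the approximate equations.
Section~\ref{sec:exact} states and proves the two theorems.
Section~\ref{sec:quant} applies them to random and deterministic networks, to
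the stationary regime and to nonlinear gains. Two arguments about single-site
equations are given in the appendices.

\section{Extended Plefka expansion}
\label{sec:epe}

We consider, for $i=1,\dots,N$ and $t\in[0,T]$,
\begin{equation}
\label{eq:model}
dX_i=\Big[f_i(t,X_i)+u_i(t)\sum_jK_{ij}\,g_j(t,X_j)\Big]dt+\sigma_i(t)\,dW_i,
\qquad X_i(0)=x_i^0 .
\end{equation}
The $W_i$ are independent Brownian motions and $x^0$ is any fixed vector. The
real matrix $K$ is deterministic, with $K_{ii}=0$ and $\|K\|\le\kappa$.

An \emph{$(L,T)$-model} is a choice of $x^0,f,g,u,\sigma$ such that $u_i$,
$\sigma_i$ and the first three $x$-derivatives of $f_i,g_i$ are bounded by $L$.
The coefficients and these derivatives are assumed continuous, apart from jumps
at finitely many times. A model is \emph{linear} if all $f_i,g_i$ are affine in
$x$. The solvable case of \cite{bso} has $f_i=-\lambda x$, $g_i=x$, $u_i=1$ and
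constant noise.

We write $\|\cdot\|$ for the operator norm of a matrix and the supremum norm of
a path, and set $\|A\|_2^2=N^{-1}\sum_{ij}|A_{ij}|^2$. Vectors are identified
with diagonal matrices, so $\|v\|_2$ is a root mean square over sites. The
diagonal part of $A$ is $\Delta[A]$. Constants $C$ depend only on $L,T,\kappa$
and may change from line to line. We often omit the time argument of $f_i,g_i$,
and $f_i',g_i'$ denote $x$-derivatives. The matrices
\[
S_{ij}=K_{ij}K_{ji},\qquad V_{ij}=K_{ij}^2
\]
have absolute row and column sums, and hence norms, at most $\kappa^2$.

\subsection{TAP equations}

The \emph{TAP equations} describe independent processes $Y_i$, started at
$x_i^0$, with
\begin{equation}
\label{eq:tap}
dY_i=\Big[f_i(Y_i)+u_i\Big(h_i(t)+\int_0^t\Gamma_i(t,s)\{g_i(Y_i(s))-m_i(s)\}\,ds\Big)\Big]dt+dZ_i .
\end{equation}
Here $Z_i(t)=\int_0^tu_i\chi_i\,ds+\int_0^t\sigma_i\,dW_i$, and $\chi_i$ is a
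centred Gaussian process with covariance $B_i$, independent of $W_i$. The
response along a path is defined for $t\ge s$ by $R_i(s,s)=1$ and
\begin{equation}
\label{eq:resp}
\partial_tR_i(t,s)=f_i'(Y_i(t))R_i(t,s)+u_i(t)\int_s^t\Gamma_i(t,r)\,g_i'(Y_i(r))R_i(r,s)\,dr .
\end{equation}
All response kernels are taken to be zero for $t<s$. The fields are
\begin{equation}
\label{eq:fields}
h=Km,\qquad \Gamma=S\rho,\qquad B=Vc,
\end{equation}
and the order parameters $\Theta=(m,c,\rho)$ must satisfy
\begin{equation}
\label{eq:self}
\begin{gathered}
m_i(t)=\E g_i(Y_i(t)),\qquad c_i(t,s)=\Cov\big(g_i(Y_i(t)),g_i(Y_i(s))\big),\\
\rho_i(t,s)=\E\big[g_i'(Y_i(t))R_i(t,s)\big]u_i(s).
\end{gathered}
\end{equation}
Equations of this form are familiar from disorder-averaged theories
\cite{sz,mbo} and from the dynamic cavity method \cite{td}.

When the $f_i$ are affine, the second order \emph{extended Plefka equations} of
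\cite{bso} differ from these in one respect. The memory term is linearised,
\begin{equation}
\label{eq:lin}
g_i(Y_i(s))-m_i(s)\ \longrightarrow\ \E g_i'(Y_i(s))\,\big(Y_i(s)-\E Y_i(s)\big),
\end{equation}
and accordingly $g_i'$ is replaced by its mean in \eqref{eq:resp}. We denote the
solution by $\tilde Y$. It is always Gaussian, and it equals $Y$ for linear
models.

\subsection{Structure of the single-site problem}

Given local data $(h_i,m_i,\Gamma_i,B_i)$, equations \eqref{eq:tap} and
\eqref{eq:resp} can be solved with any continuous path $z$, $z(0)=0$, in place of
$Z_i$. Call the solutions $\Psi_i(z)$ and $R_i(t,s;z)$.

A \emph{test functional} is a twice continuously differentiable
$F:C[0,T]\to\mathbb R$ whose first two derivatives have norm at most one. By the
\emph{local statistics} of site $i$ we mean the expectations of test functionals
of $Y_i$, the covariance of $Y_i$, the mean of $R_i$, and the right hand sides
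of \eqref{eq:self}. The last of these, with \eqref{eq:fields}, define a map
$\Theta\mapsto\cT\Theta$ whose fixed points are the TAP solutions. We use the
norms
\[
|\Theta|_t=\sup_{s,s'\le t}\big(\|m(s)\|_2+\|c(s,s')\|_2+\|\rho(s,s')\|_2\big).
\]

\begin{lemma}
\label{lem:site}
Below, $C_M$ depends only on $M,L,T,\kappa$.

(a) If $|\Gamma_i|\le M$, then $R_i$ and the first two $z$-derivatives of
$\Psi_i$ and $R_i$ are bounded by $C_M$.

(b) Take two sets of local data whose kernels $\Gamma_i,B_i$ are bounded by $M$.
Suppose that one of them satisfies
\begin{equation}
\label{eq:centre}
\|g_i(\Psi_i(0))-m_i\|\le M .
\end{equation}
Then their local statistics up to time $t$ differ by at most
\[
C_M\int_0^t\big(|h_i-h_i'|+|m_i-m_i'|\big)
+C_M\iint_{[0,t]^2}\big(|\Gamma_i-\Gamma_i'|+|B_i-B_i'|\big),
\]
where primes mark the second set. In particular, if these hypotheses hold at
every site,
\begin{equation}
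\label{eq:stab}
|\cT\Theta-\cT\Theta'|_t\le C_M\int_0^t|\Theta-\Theta'|_s\,ds .
\end{equation}

(c) The TAP equations have a unique solution with bounded order parameters. It
satisfies $|c_i|,|\rho_i|,\Var Y_i(t)\le C$, and \eqref{eq:centre} with $M=C$.
The same is true of the extended Plefka equations.
\end{lemma}

The proof consists of Gronwall estimates and is given in
appendix~\ref{app:site}.

\section{Exactness in the thermodynamic limit}
\label{sec:exact}

\subsection{Setup and results}

The TAP equations account for a signal that leaves a site and returns along the
same edge. They omit signals that return by another route, and pairs of signals
that reach a site from a common source by different routes. We now measure the
weight of these routes.

A \emph{word} is a sequence of matrices $A_1,\dots,A_n$, called letters, such
that for some $0\le a\le n$
\[
A_k=D_kKD_k'\quad(k\le a),\qquad A_k=D_kK\tp D_k'\quad(k>a).
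\]
The $D_k,D_k'$ are real diagonal contractions. Define the vector
\begin{equation}
Q(A_1,\dots,A_n)_i=\sum_{\substack{i_1,\dots,i_{n-1}\\ i,i_1,\dots,i_{n-1}\text{ distinct}}}
(A_1)_{ii_1}(A_2)_{i_1i_2}\cdots(A_n)_{i_{n-1}i}.
\end{equation}
For $a=0$ or $a=n$ this is a sum over feedback loops through $i$. Otherwise it
is a sum over feed-forward loops, that is, pairs of directed paths from a common
source to $i$. Set
\begin{equation}
\begin{gathered}
\delta=\Big(\frac1N\sum_{ij}K_{ij}^4\Big)^{1/2},\qquad
\eps_2=\sup_{|d_j|\le1}\|Sd\|_2,\\
\eps_n=\sup_{\text{words}}\|Q(A_1,\dots,A_n)\|_2\quad(n\ge3).
\end{gathered}
\end{equation}
These numbers depend on $K$ alone, and $\delta\le\kappa\max|K_{ij}|$. Loops are
summed with their signs, so $\eps_n$ can be small on a fully connected network.

To compare processes, let $\dd(X,Y)$ be the vector with entries
$\sup_F|\E F(X_i)-\E F(Y_i)|$, the supremum being over test functionals. Let
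$\mathcal C_i^X(t,s)=\Cov(X_i(t),X_i(s))$ and
$\mathcal R_i^X(t,s)=\E[\partial X_i(t)/\partial X_i(s)]$. Define $\mathcal C^Y$
likewise, put $\mathcal R_i^Y=\E R_i$, and set
\[
\Err(X,Y)=\|\dd(X,Y)\|_2+\sup_{t,s}\|\mathcal C^X(t,s)-\mathcal C^Y(t,s)\|_2
+\sup_{t,s}\|\mathcal R^X(t,s)-\mathcal R^Y(t,s)\|_2 .
\]
Each site is compared with its own prediction before the average is taken.

\begin{theorem}
\label{th:bound}
There is $C=C(L,T,\kappa)$ such that, for every $N$, every $K$ with zero
diagonal and $\|K\|\le\kappa$, and every $(L,T)$-model,
\begin{equation}
\label{eq:main}
\Err(X,Y)\le\cE:=C\delta+\sum_{n\ge3}\frac{C^n}{n!}\,\eps_n .
\end{equation}
If the $f_i$ are affine, then also $\Err(X,\tilde Y)\le\cE+C\eps_2$.
\end{theorem}

Now take a sequence of such matrices with $N\to\infty$ and $\kappa$ fixed. We
call the TAP equations \emph{exact} on a class of models if, for all $L$ and
$T$, $\|\dd(X,Y)\|_2\to0$ uniformly over the $(L,T)$-models in the class. For
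the extended Plefka equations we use $\tilde Y$ instead of $Y$.

\begin{theorem}
\label{th:iff}
(i) The TAP equations are exact on all models if and only if $\delta\to0$ and
$\eps_n\to0$ for every $n\ge3$.

(ii) The extended Plefka equations are exact on all models with affine $f_i$ if
and only if $\delta\to0$ and $\eps_n\to0$ for every $n\ge2$.

(iii) Suppose $\delta\to0$. The extended Plefka equations are exact on linear
models if and only if $\eps_n\to0$ for every $n\ge3$.

Moreover, for every $K$ and $n\ge3$ there is a linear $(1,n+1)$-model with
\begin{equation}
\label{eq:lower}
\Err(X,Y)\ge\eps_n/(4n^n).
\end{equation}
\end{theorem}

We prove Theorem~\ref{th:bound} in sections~\ref{sec:pair} to~\ref{sec:close}.
Moving a constant factor from $K$ into $u$, we assume there that $\|K\|\le1$.
The constant in $\cE$ may increase from line to line.

\subsection{From loops to pairings}
\label{sec:pair}

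For a word, define the sum over self-avoiding paths
\[
P(A_1,\dots,A_n)_{ij}=\sum_{\substack{i_0,\dots,i_n\text{ distinct}\\ i_0=i,\ i_n=j}}
\ \prod_{k=1}^n(A_k)_{i_{k-1}i_k},
\]
with $P(\emptyset)$ the identity. We impose distinctness by a device of the kind
used in \cite{oos} to extract the multilinear part of a polynomial. Let
$\Omega$ be diagonal with independent entries $\omega_i=2e^{\mathrm i\vartheta_i}$,
where $\vartheta_i$ has density $(1+\cos\vartheta)/2\pi$. Then $\E\omega_i=1$
and $\E\omega_i^k=0$ for $k\ge2$. So $\E\,\omega_{i_0}\cdots\omega_{i_n}$ is the
indicator that the indices are distinct, and
\begin{equation}
\label{eq:omega}
P(A_1,\dots,A_n)=\E[\Omega A_1\Omega\cdots A_n\Omega],\qquad
Q(A_1,\dots,A_n)=\E\,\Delta[\Omega A_1\cdots\Omega A_n].
\end{equation}
In particular $\|P\|\le2(2\|K\|)^n$ and $\eps_n\le(2\|K\|)^n$. Write
$\gamma_n=\delta+\sum_{k=3}^n\eps_k$.

\begin{lemma}
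\label{lem:three}
For every word $A_0,\dots,A_n$ with $n\ge1$,
\[
\big\|A_0P(A_1,\dots,A_n)-P(A_0,\dots,A_n)-\Delta[A_0A_1]P(A_2,\dots,A_n)\big\|_2
\le C^n\gamma_{n+1}.
\]
\end{lemma}

\begin{proof}
The $(i,j)$ entry of the first term is a sum over walks $i,i_0,\dots,i_n=j$ with
$i_0,\dots,i_n$ distinct. Walks that do not revisit $i$ give $P(A_0,\dots,A_n)$.
Those with $i_0=i$ have zero weight. Let $\Xi_k$ be the contribution of walks
with $i_k=i$, for $1\le k\le n$. For $k\ge2$,
\[
\Xi_k=\E\big[Q(A_0\Omega,\dots,A_{k-1}\Omega,A_k)\ \Omega A_{k+1}\Omega\cdots A_n\Omega\big].
\]
Splitting each $\Omega$ inside $Q$ into real and imaginary parts gives
$\|\Xi_k\|_2\le4^k2^{n-k+1}\eps_{k+1}$.

The term $\Xi_1$ would equal $\Delta[A_0A_1]P(A_2,\dots,A_n)$ if $i_0$ were
allowed to coincide with one of $i_2,\dots,i_n$. With $\circ$ the entrywise
product, the difference is therefore
\[
\sum_{r=2}^n\E\Big[\big(A_0\circ A_1\tp\circ(\Omega A_2\Omega\cdots A_r\Omega)\big)
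A_{r+1}\Omega\cdots A_n\Omega\Big].
\]
We have $\|A_0\circ A_1\tp\|_2\le\delta$ by Cauchy--Schwarz, and
$\|A\circ A'\|_2\le\|A\|_2\|A'\|$ for any matrices. Each summand thus has
$\|\cdot\|_2$ at most $2^n\delta$.
\end{proof}

The next lemma is an approximate form of the moment recursion for variables that
are semicircular over the diagonal matrices \cite{shl}. Here it holds for a fixed
matrix, and for all diagonal weights at once.

\begin{lemma}
\label{lem:pair}
For every word of length $n\ge1$,
\[
\Big\|\Delta[A_1\cdots A_n]-\sum_{k=2}^n
\Delta\big[A_1\,\Delta[A_2\cdots A_{k-1}]\,A_k\big]\,\Delta[A_{k+1}\cdots A_n]\Big\|_2
\le C^n\gamma_n .
\]
\end{lemma}

\begin{proof}
Let $\mathcal M(\emptyset)$ be the identity and define
\begin{equation}
\label{eq:M}
\mathcal M(A_1,\dots,A_n)=\sum_{k=2}^n
\Delta[A_1\mathcal M(A_2,\dots,A_{k-1})A_k]\,\mathcal M(A_{k+1},\dots,A_n).
\end{equation}
This is a sum of at most $2^n$ diagonal contractions, one for each non-crossing
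pairing of the letters.

Build the product $A_1\cdots A_n$ from the right, one letter at a time. Up to an
error, we keep it as a sum of terms, each either a diagonal contraction or $P$
of a nonempty word. On a diagonal term $D$, the next letter $A$ gives
$AD=P(AD)$. On any other term we use Lemma~\ref{lem:three}. The new letter is
then either prefixed to the word, or paired with its leftmost letter. In the
second case the resulting diagonal contraction is absorbed into the following
letter, if there is one.

There are $n$ steps, with at most $2^n$ terms at each. Multiplying an earlier
error by a letter does not increase its $\|\cdot\|_2$, so the total error is at
most $C^n\gamma_n$. Finally, $\Delta$ annihilates $P$ of every nonempty word. In
the surviving terms all letters are paired. Each non-crossing pairing occurs
once, with the value it has in \eqref{eq:M}. Hence
\[
\|\Delta[A_1\cdots A_n]-\mathcal M(A_1,\dots,A_n)\|_2\le C^n\gamma_n .
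\]
Substituting this estimate for each occurrence of $\mathcal M$ in \eqref{eq:M}
proves the lemma.
\end{proof}

\subsection{The exact propagator}

Let $\mathsf f'(t)$, $\mathsf g'(t)$ and $\Sigma(t)$ be diagonal, with entries
$f_i'(X_i(t))$, $g_i'(X_i(t))$ and $\sigma_i(t)^2$. The Jacobian $U(t,s)$ of the
flow \eqref{eq:model} solves $\partial_tU=(\mathsf f'+uK\mathsf g')U$, starting
from the identity at $t=s$. Write $(A*A')(t,s)=\int_s^tA(t,r)A'(r,s)\,dr$ and
define
\begin{equation}
H(t,s)=\mathsf g'(t)U(t,s),\qquad
\hat\Gamma(t,s)=S\,\Delta[H(t,s)u(s)],\qquad
J=KH-\hat\Gamma*H .
\end{equation}
Here $S$, and below $V$, acts on a diagonal matrix as on a vector. Thus
$SD=\Delta[KDK]$ and $VD=\Delta[KDK\tp]$. All these kernels have operator norm
at most $C$.

\begin{lemma}
\label{lem:prop}
Let $H,J$ and $H',J'$ belong to any two realisations of the noise. Then for all
times
\begin{align}
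\|\Delta[J(t,s)]\|_2&\le\cE,\label{eq:J1}\\
\big\|\Delta[J(t,s)\Sigma(s)J'(t',s)\tp]-V\Delta[H(t,s)\Sigma(s)H'(t',s)\tp]\big\|_2&\le\cE.
\label{eq:J2}
\end{align}
\end{lemma}

\begin{proof}
Expand $H$ and $H'$ in their Dyson series in $K$, regarding all diagonal matrices
(including $\hat\Gamma$ and $\hat\Gamma'$) as given. The term of order $n$ is an
integral, over a simplex of volume at most $T^n/n!$, of products
$D_0KD_1\cdots KD_n$ with $\|D_k\|\le C$. We apply Lemma~\ref{lem:pair} term by
term. The errors add up to at most $\sum_nC^n\gamma_n/n!\le\cE$. When two series
are multiplied, this uses $\sum_{n+n'=p}1/(n!\,n'!)=2^p/p!$.

To resum the main terms, note that singling out one factor $K$ in the series for
$H(t,s)$, in all possible ways, gives
\[
\int_s^tH(t,r)u(r)\,K\,H(r,s)\,dr .
\]
Pairing the first $K$ of $KH$ with this factor yields
$\Delta[\hat\Gamma*H]$. This proves \eqref{eq:J1}.

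For \eqref{eq:J2}, consider $\Delta[KH(t,s)\Sigma J'(t',s)\tp]$, where
\[
J'(t',s)\tp=H'(t',s)\tp K\tp-\int_s^{t'}H'(p,s)\tp\,\hat\Gamma'(t',p)\,dp .
\]
The first $K$ has three kinds of partner. Partners inside $H$ give
$\Delta[(\hat\Gamma*H)\Sigma (J')\tp]$, which is cancelled by the second term
of $J$. Partners inside the two occurrences of $(H')\tp$ give together
\[
\int_s^{t'}\big(V\Delta[H(t,s)\Sigma H'(r,s)\tp]\big)\,u(r)\,\Delta[J'(t',r)]\,dr,
\]
which has $\|\cdot\|_2$ at most $\cE$ by \eqref{eq:J1}. The final $K\tp$ gives
$V\Delta[H(t,s)\Sigma H'(t',s)\tp]$.
\end{proof}

\subsection{Gaussian statistics of the effective noise}

We use two standard facts of Gaussian analysis \cite{np}. Let $\nabla$ be the
Malliavin gradient and $W'$ an independent copy of $W$. A superscript $\theta$
means evaluation at $\theta W+\sqrt{1-\theta^2}\,W'$. For square integrable
functionals $G_1,G_2$ with square integrable gradients,
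\begin{equation}
\label{eq:cov}
\Cov(G_1,G_2)=\int_0^1\E\langle\nabla G_1,(\nabla G_2)^\theta\rangle\,d\theta .
\end{equation}
Also, a functional that is $\ell$-Lipschitz under Cameron--Martin shifts has
variance at most $\ell^2$ and sub-Gaussian tails on the scale $\ell$. The way we
combine these facts follows the Malliavin--Stein method and second order
Poincar\'e inequalities \cite{np,chat}. We write $Z(I)$ for the increment of $Z$
over an interval $I$.

\begin{lemma}
\label{lem:stein}
Let $Z,\bar Z$ be centred continuous processes started at zero, with
$\E\|Z\|^4,\E\|\bar Z\|^4\le C$. Let $\bar Z$ be Gaussian, and let $Z$ be a
functional of $W$ whose increments have bounded gradients. Suppose that for all
intervals $I,I'$
\[
\tau(I,I'):=\int_0^1\E_{W'}\langle\nabla Z(I),(\nabla Z(I'))^\theta\rangle\,d\theta
=\E\bar Z(I)\bar Z(I')+\int_I\int_{I'}e(t,t')\,dt'\,dt .
\]
If $\Phi$ is twice continuously differentiable and
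$\|\Phi''(z)\|\le C(1+\|z\|)$, then
\[
|\E\Phi(Z)-\E\Phi(\bar Z)|\le C\iint\big(\E\,e(t,t')^2\big)^{1/2}\,dt\,dt' .
\]
The same holds if $Z$ is Gaussian and $\tau$ is its covariance.
\end{lemma}

\begin{proof}
Take $\bar Z$ independent of $Z$, and replace both by their piecewise linear
interpolants on a grid with cells $I_k$. Then $\Phi$ becomes a function of
finitely many increments. A unit change in one increment changes the path by one
in supremum norm, so $|\partial_k\partial_l\Phi|\le C(1+\|z\|)$. Put
$Z^r=\sqrt r\,Z+\sqrt{1-r}\,\bar Z$. By \eqref{eq:cov} for $Z$ and Gaussian
integration by parts for $\bar Z$,
\[
\frac{d}{dr}\E\Phi(Z^r)=\frac12\sum_{kl}
\E\Big[\partial_k\partial_l\Phi(Z^r)\int_{I_k}\int_{I_l}e\Big].
\]
Apply Cauchy--Schwarz and integrate over $r\in(0,1)$. Since $\Phi$ grows at most
cubically, dominated convergence lets the mesh tend to zero. For Gaussian $Z$,
use integration by parts for both processes.
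\end{proof}

Let $\Theta^*$ be the exact order parameters, given by \eqref{eq:self} with
$X_i,U_{ii}$ in place of $Y_i,R_i$. Let $h^*,\Gamma^*,B^*$ be the corresponding
fields, so that $\Gamma^*=\E\hat\Gamma$. Define
\begin{equation}
\chi_i^*(t)=\sum_jK_{ij}\{g_j(X_j(t))-m_j^*(t)\}
-\int_0^t\Gamma_i^*(t,s)\{g_i(X_i(s))-m_i^*(s)\}\,ds
\end{equation}
and $Z_i^*(t)=\int_0^tu_i\chi_i^*\,ds+\int_0^t\sigma_i\,dW_i$. If
$\Psi_i^*,R_i^*$ are the single-site maps for $\Theta^*$, then
\begin{equation}
\label{eq:rep}
X_i=\Psi_i^*(Z_i^*)
\end{equation}
holds exactly. We compare $Z_i^*$ with the Gaussian process $\bar Z_i$ that
\eqref{eq:tap} prescribes for the covariance $B_i^*$.

We first need some self-averaging. A Cameron--Martin shift of $W$ of norm $b$
moves $X(t)$ by at most $Cb$ in Euclidean norm, by Gronwall's inequality. It
therefore moves $\mathsf f'$ and $\mathsf g'$ by at most $Cb$ in unnormalised
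Frobenius norm. By Duhamel's formula the same is true of $H$. So for a fixed
vector $a$, the sums
\[
\sum_ja_jH_{jj}(t,s)\qquad\text{and}\qquad
\sum_ja_j\big(H(t,s)\Sigma H^\theta(t',s)\tp\big)_{jj}
\]
have variance at most $C\sum_ja_j^2$, as functionals of $(W,W')$. Taking for $a$
the rows of $S$ (weighted by $u$) and of $V$, we obtain at all times
\begin{equation}
\label{eq:conc}
\E\|\hat\Gamma-\Gamma^*\|_2^2\le C\delta^2,\qquad
\E\big\|V\Delta[H\Sigma(H^\theta)\tp]-\E\,V\Delta[H\Sigma(H^\theta)\tp]\big\|_2^2\le C\delta^2 .
\end{equation}
Put $J^*=KH-\Gamma^**H$. Then $\E\|J^*-J\|_2^2\le C\delta^2$, so \eqref{eq:J1}
and \eqref{eq:J2} hold for $J^*$ in root mean square over the noise.

The gradients with respect to the noise at site $k$ and time $s$ are
\[
\nabla_{k,s}\,g_i(X_i(t))=H_{ik}(t,s)\sigma_k(s),\qquad
\nabla_{k,s}\,\chi_i^*(t)=J_{ik}^*(t,s)\sigma_k(s).
\]
Both have norm at most $C$. Hence $|c_i^*|\le C$ and $\E\|Z_i^*\|^4\le C$. Also
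\eqref{eq:cov} gives
\begin{equation}
\label{eq:B}
B^*(t,t')=\int_0^1d\theta\int_0^Tds\ \E\,V\Delta[H(t,s)\Sigma(s)H^\theta(t',s)\tp].
\end{equation}
The hypothesis of Lemma~\ref{lem:stein} holds for $Z_i^*,\bar Z_i$ with
\begin{align*}
e_i(t,t')=\int_0^1d\theta\ \E_{W'}\Big[&u_i(t)\sigma_i(t')^2J_{ii}^*(t,t')
+u_i(t')\sigma_i(t)^2J_{ii}^{*\theta}(t',t)\\
&+u_i(t)u_i(t')\Big(\int_0^T\big(J^*(t,s)\Sigma(s)J^{*\theta}(t',s)\tp\big)_{ii}\,ds-B_i^*(t,t')\Big)\Big].
\end{align*}
The first two terms are controlled by \eqref{eq:J1}. The third is controlled by
\eqref{eq:J2}, \eqref{eq:conc} and \eqref{eq:B}. Thus
$\E\|e(t,t')\|_2^2\le\cE^2$ for all $t,t'$. By Lemma~\ref{lem:stein} and
Minkowski's inequality, there is a vector $\bar e$ such that
\begin{equation}
\label{eq:gauss}
|\E\Phi(Z_i^*)-\E\Phi(\bar Z_i)|\le\bar e_i,\qquad\|\bar e\|_2\le\cE,
\end{equation}
for all $\Phi$ with $\|\Phi''(z)\|\le C(1+\|z\|)$.

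\subsection{Self-consistency}
\label{sec:close}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
The diagonal of the Jacobian satisfies
\[
\partial_tU_{ii}=f_i'(X_i)U_{ii}+u_i\,\Gamma_i^**\big(g_i'(X_i)U_{ii}\big)+u_iJ_{ii}^* .
\]
This is \eqref{eq:resp} with a source term, so
\begin{equation}
\label{eq:UR}
|U_{ii}(t,s)-R_i^*(t,s;Z_i^*)|\le C\int_s^T|J_{ii}^*(r,s)|\,dr .
\end{equation}
The right hand side has root mean square at most $\cE$ over sites and noise.

By Lemma~\ref{lem:site}(a), we can use \eqref{eq:gauss} for $F\circ\Psi_i^*$
with any test functional $F$. We can also use it for $g_i(\Psi_i^*)$, $R_i^*$
and $g_i'(\Psi_i^*)R_i^*$ at fixed times. For covariances, we first subtract
from each factor its value at $z=0$. Each factor then has mean bounded by $C$,
and the product has second derivative at most $C(1+\|z\|)$.

Together with \eqref{eq:rep} and \eqref{eq:UR}, this shows that the exact local
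statistics are within $\cE$, in $\|\cdot\|_2$, of those generated by $\Theta^*$.
The bound at each site is uniform over test functionals. In particular
$|\Theta^*-\cT\Theta^*|_T\le\cE$. If $\Theta$ is the TAP solution,
\eqref{eq:stab} gives
\[
|\Theta-\Theta^*|_t\le\cE+C\int_0^t|\Theta-\Theta^*|_s\,ds .
\]
So $|\Theta-\Theta^*|_T\le\cE$ by Gronwall's inequality.
Lemma~\ref{lem:site}(b) now compares the local statistics generated by $\Theta$
and $\Theta^*$, and \eqref{eq:main} follows.

Next let the $f_i$ be affine, and let $\tilde\Theta$ solve the extended Plefka
equations. Since $|\tilde\rho_j|\le C$, we have
$\|\tilde\Gamma(t,s)\|_2\le C\eps_2$. Both sides of \eqref{eq:lin}, evaluated on
$\tilde Y_i$, have second moment at most $C$. Undoing the replacement
\eqref{eq:lin} at fixed $\tilde\Theta$ therefore changes the path (in root mean
square supremum norm) and the response by at most $C\iint|\tilde\Gamma_i|$. The
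local statistics change by at most the same amount, up to a constant. Hence
$|\tilde\Theta-\cT\tilde\Theta|_T\le C\eps_2$, and the preceding Gronwall
argument gives $\Err(Y,\tilde Y)\le C\eps_2$.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
Sufficiency follows from Theorem~\ref{th:bound}, the bound
$\eps_n\le(2\kappa)^n$ and dominated convergence.

For necessity we construct models that can be solved exactly. Take $f=0$,
$x^0=0$ and disjoint sets of sites $\Lambda_0,\Lambda_1,\dots$ During $[0,1)$
let $u=g=0$ and let $\sigma$ be the indicator of $\Lambda_0$. Afterwards let
$\sigma=0$, and devote each unit of time to one \emph{transfer}
$\Lambda\to\Lambda'$ between two of the sets. During this transfer $u$ is the
indicator of $\Lambda'$, and $g_j=0$ for $j\notin\Lambda$. Its effect is to add
$\sum_{j\in\Lambda}K_{ij}g_j(X_j)$ to $X_i$ for each $i\in\Lambda'$.

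The memory term at site $i$ needs $g_i(s,\cdot)$, $u_j(s)$, $g_j(t,\cdot)$ and
$u_i(t)$ all to be nonzero for some $j$. So it vanishes, in both approximations,
unless some transfer is later reversed. In the models below all processes are
centred, with moments of every order bounded uniformly in $i$ and $N$. By smooth
truncation, exactness then forces the moments we compute to agree asymptotically
in $\|\cdot\|_2$.

\emph{Feedback loops.} For $n\ge3$ use the transfers
$\Lambda_0\to\Lambda_1\to\dots\to\Lambda_{n-1}\to\Lambda_0$, with gains
$g_j(x)=d_jx$, where $|d_j|\le1$ and $d_j=1$ on $\Lambda_0$. Let $D_k$ be the
restriction of $d$ to $\Lambda_k$. For $i\in\Lambda_0$,
\[
\Cov\big(X_i(n+1)-X_i(1),X_i(1)\big)=(KD_{n-1}K\cdots D_1K)_{ii}.
\]
The predicted value is zero, because there is no memory and $\chi_i$ is
independent of $W_i$.

\emph{Feed-forward loops.} Run two chains of linear transfers from $\Lambda_0$
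to a set $\Lambda_*$, one after the other. Let their lengths be $a\ge1$ and
$n-a\ge1$, with $n\ge3$, and let all intermediate sets be different. For
$i\in\Lambda_*$, consider the increments of $X_i$ during the last transfer of
each chain. Their covariance is the weighted sum over feed-forward loops that
pass through the chosen sets in order. These two transfers start from different
sets, so $c_j(t,s)=0$ for every $j$ when $t$ lies in one and $s$ in the other.
The predicted covariance is again zero.

To remove the restriction to prescribed sets, colour the sites independently and
uniformly with $n$ colours, as in \cite{ayz}. A given sequence of $n$ distinct
sites receives the colours in order with probability $n^{-n}$. So, up to the
weight at the root $i$, each $Q(A_1,\dots,A_n)$ is $n^n$ times an average of the
restricted sums above. One of these sums must have $\|\cdot\|_2$ at least
$n^{-n}\eps_n$. It is a signed sum of at most four values of
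$\mathcal C^X-\mathcal C^Y$. This proves \eqref{eq:lower} and the necessity of
$\eps_n\to0$, $n\ge3$, in all three parts.

\emph{Size of the couplings.} Use one transfer $\Lambda_0\to\Lambda_1$ with
$g_j=\sin$. For $i\in\Lambda_1$ we get
$X_i(2)=\sum_{j\in\Lambda_0}K_{ij}\sin W_j(1)$. Both approximations predict a
centred Gaussian with the correct variance. The fourth moments differ by
$k_4\sum_{j\in\Lambda_0}K_{ij}^4$, where
\[
k_4=\tfrac18(3-4e^{-2}+e^{-8})-\tfrac34(1-e^{-2})^2<0
\]
is the fourth cumulant of $\sin W_j(1)$. Averaging over sites and over random
two-colourings gives $k_4\delta^2/4$. Hence $\delta\to0$ is necessary in (i) and
(ii).

\emph{Loops of length two.} Use $\Lambda_0\to\Lambda_1$ with gain
$\phi(x)=\cos x-e^{-1/2}$, followed by $\Lambda_1\to\Lambda_0$ with gains
$d_jx$. For $i\in\Lambda_0$,
\[
\E\big[(X_i(3)-X_i(1))\,\phi(X_i(1))\big]=\E\phi(W_i(1))^2\sum_{j\in\Lambda_1}S_{ij}d_j .
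\]
Since $\E\phi'(W_i(1))=0$, the linearised memory \eqref{eq:lin} vanishes, and
the extended Plefka prediction is zero. Averaging over two-colourings shows that
$\eps_2\to0$ is necessary in (ii).
\end{proof}

\section{Quantitative results}
\label{sec:quant}

\subsection{Random couplings}

\begin{proposition}
\label{pr:random}
Let the pairs $(K_{ij},K_{ji})$, $i<j$, be independent, with
$\E e^{aK_{ij}+bK_{ji}}\le e^{v^2(a^2+b^2)}$ for all real $a,b$. Then, for
$n\ge3$,
\[
\E\big[\eps_n^2\,;\,\|K\|\le\kappa\big]^{1/2}\le C^nv,\qquad C=C(\kappa).
\]
\end{proposition}

\begin{proof}
For a set $\Lambda$, let $q^\Lambda$ be the part of $Q(A_1,\dots,A_n)$ in which
$i,i_1\in\Lambda$ and all other sites lie outside $\Lambda$. Then $Q$ is $2^n$
times the average of $q^\Lambda$ over all subsets $\Lambda$. By Minkowski's
inequality it suffices to treat one $\Lambda$.

We have $q_i^\Lambda=\sum_{j\in\Lambda}(A_1)_{ij}P_{ji}$ for $i\in\Lambda$,
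where $P$ sums self-avoiding paths of length $n-1\ge2$ with all inner sites
outside $\Lambda$. Thus $P$ depends only on the matrix $K^\Lambda$ obtained by
setting the $\Lambda\times\Lambda$ block of $K$ to zero. Condition on
$K^\Lambda$, and restrict to the event $\|K^\Lambda\|\le2\kappa$, which contains
$\{\|K\|\le\kappa\}$. Then $\|P\|\le C^n$ by \eqref{eq:omega}.

For a Euclidean unit vector $w$, the sum $\sum_iw_iq_i^\Lambda$ is linear in the
removed block. Its squared coefficients add up to at most
$\sum_{ij}w_i^2P_{ji}^2\le\|P\|^2$, so it is sub-Gaussian on the scale $C^nv$.
By convexity we need only diagonal weights $\pm1$, which leaves at most
$(n+1)4^{nN}$ words. Up to a factor two, we may take $w$ in a net of $5^N$
points. The maximum over all these choices has root mean square at most
$C^nv\sqrt N$. Dividing by $\sqrt N$ gives the claim.
\end{proof}

Any variance profile and any dependence within pairs are allowed. For example,
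suppose that the entries are centred and bounded by $v$. Then Hoeffding's lemma
gives the hypothesis, and on the event $\|K\|\le\kappa$ the TAP error is $O(v)$
in root mean square. This covers band and diluted matrices.

The \emph{Gaussian ensemble} of \cite{bso} has $\E K_{ij}^2=1/N$ and
$\E K_{ij}K_{ji}=\eta/N$. Here $v=N^{-1/2}$, $\E\delta^2\le3/N$, and
$\|K\|\le5$ with probability tending to one. Hence, for every $\eta\in[-1,1]$,
\begin{equation}
\sup_{(L,T)\text{-models}}\Err(X,Y)=O(N^{-1/2})\quad\text{in probability}.
\end{equation}
The local dynamics and the initial condition may be chosen after seeing $K$.
Restricting the two inner sites of a triangle to complementary halves of the
network gives $\E\eps_3^2\ge(1/4+o(1))/N$. By \eqref{eq:lower}, the order
$N^{-1/2}$ is therefore optimal in mean square.

\subsection{Deterministic networks}

Every $d$-regular bipartite graph with $d\ge2$ has a signed adjacency matrix of
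norm at most $2\sqrt{d-1}$ \cite{mss}. Let $K$ be such a matrix divided by
$\sqrt d$, and let $\ell$ be the girth of the graph. Then $\delta=d^{-1/2}$ and
$\eps_n=0$ for $3\le n<\ell$, so
\[
\Err(X,Y)\le Cd^{-1/2}+C^\ell/\ell!\,.
\]

On the other hand, weak and long-ranged couplings are not sufficient, even for
linear dynamics. Let $K$ be a normalised symmetric Paley conference matrix. Its
off-diagonal entries are $\pm(N-1)^{-1/2}$ and $K^2$ is the identity. Removing
the backtracking walks from $(K^4)_{ii}=1$ gives
\[
Q(K,K,K,K)_i=1-2+\frac1{N-1}\ \longrightarrow\ -1 .
\]
By Theorem~\ref{th:iff}(iii) the expansion is not exact. This is the dynamical
counterpart of the corrections found for orthogonal couplings in \cite{pp}.

\subsection{Stationary regime}

Take $f_i=-\lambda_ix$, $g_i=x$, $u_i=1$ and time-independent noise. Put
$A=K-\mathrm{diag}(\lambda_i)$, and suppose that $\|e^{tA}\|\le Le^{-t/L}$
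uniformly in $N$. The exact response depends only on the time difference, so
Theorem~\ref{th:bound} applies to it directly. The stationary covariance
satisfies
\[
\mathcal C^{\rm st}(\tau)-\mathcal C^X(t+\tau,t)
=\Delta\Big[e^{\tau A}\int_t^\infty e^{rA}\,\Sigma\,e^{rA\tp}dr\Big]=O(e^{-2t/L}).
\]
So if $\delta\to0$ and $\eps_n\to0$ for all $n\ge3$, then for every $\tau\ge0$
\begin{equation}
\label{eq:stat}
\lim_{t\to\infty}\limsup_{N\to\infty}
\|\mathcal C^{\rm st}(\tau)-\mathcal C^{\tilde Y}(t+\tau,t)\|_2=0 .
\end{equation}

For the Gaussian ensemble, O'Rourke and Renfrew \cite[Theorem 2.10]{or} proved
the following. For each $r>0$, almost surely for large $N$, $\|(K-z)^{-1}\|$ is
bounded by a constant at all $z$ at distance at least $r$ from the filled ellipse
with semi-axes $1+\eta$ and $1-\eta$. A contour integral then gives the required
decay whenever $\lambda_i=\lambda>1+\eta$. Thus \eqref{eq:stat} holds, in
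probability, throughout the stable range considered in \cite{bso}.

\subsection{Nonlinear gain functions}

In the Gaussian ensemble, $S-\E S$ is symmetric with independent centred entries
of order $1/N$. So $\E\,\mathrm{tr}(S-\E S)^4=O(1/N)$, and $\eps_2\to|\eta|$ in
probability. By Theorem~\ref{th:iff}(ii), the extended Plefka equations are exact
for all gains precisely when $\eta=0$. The failure for $\eta\ne0$ does not depend
on the specially designed models used in that proof. It already occurs for the
homogeneous network with $g=\tanh$.

\begin{proposition}
\label{pr:tanh}
Draw $K$ from the Gaussian ensemble with $\eta\ne0$. Consider a model with
$f_i=-\lambda x$, $u_i=1$, $\sigma_i=\sigma>0$, $x^0=0$ and $g_i=g$. Let $g$ be
time-independent, odd and nonlinear, with $g'>0$. For every $T>0$ there is
$c_0>0$ such that, with probability tending to one, $\|\dd(X,G)\|_2\ge c_0$ for
every family $G$ of continuous Gaussian processes. In particular this holds for
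$G=\tilde Y$.
\end{proposition}

The nonlinear memory term in the mean field equations of \cite{mbo} suggests
this conclusion. We prove it in appendix~\ref{app:tanh}.

\section{Discussion and Conclusion}

Whether the extended Plefka expansion is exact can be decided from the coupling
matrix alone. The couplings must be small, and the signed weights of all feedback
and feed-forward loops must vanish. Loops of length two are harmless if the gains
are linear, or if the memory term is kept in the nonlinear form \eqref{eq:tap}.
Randomness of the couplings is one way to make the loop weights small, and large
girth is another. The Gaussian statistics of the effective noise were obtained
here from the dynamical noise alone.

The results have some limits. The error is a root mean square over sites, so a
few exceptional sites may be described poorly. For nonlinear dynamics the
constants depend on the time horizon. We assumed bounded derivatives, additive
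pair interactions and independent noise at different sites. Finally, necessity
refers to exactness for all local parameters, including time-dependent gains; a
single special model may be described exactly for other reasons. Extensions to
correlated noise and to many-body interactions, both relevant for reaction
networks, are not addressed here.

\appendix

\section{The single-site problem}
\label{app:site}

We prove Lemma~\ref{lem:site}.

(a) In integrated form, \eqref{eq:tap} and \eqref{eq:resp} are Volterra
equations. The first has Lipschitz coefficients and the second is linear with
bounded coefficients. Differentiating them once or twice in $z$ gives linear
Volterra equations with bounded kernels. Their sources contain only derivatives
of $f_i,g_i$ of orders one to three, and quantities already bounded. Gronwall's
inequality gives the claim. The bounds do not involve $x_i^0$, $h_i$ or $m_i$.

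(b) First use the same path $z$ for both sets of data. Call the solutions
$y,y'$, where $y$ belongs to the data satisfying \eqref{eq:centre}. The memory
integrands differ by
\[
(\Gamma_i-\Gamma_i')(g_i(y)-m_i)+\Gamma_i'\big(g_i(y)-g_i(y')\big)-\Gamma_i'(m_i-m_i').
\]
By (a), $|g_i(y)-m_i|\le C_M(1+\|z\|)$. Let $w_i(t)$ be the sum of the two
integrals in the statement. Gronwall's inequality bounds the differences of the
paths, and then of the responses, by $C_M(1+\|z\|)w_i(t)$ up to time $t$.

Now average over $z=Z_i$, whose norm has moments bounded in terms of $M$. For
covariances use Cauchy--Schwarz and the bound on variances that follows from (a).
The local statistics change by at most $C_Mw_i(t)$.

It remains to change the noise covariance from $B_i$ to $B_i'$. Apply the
Gaussian case of Lemma~\ref{lem:stein} on $[0,t]$, with
$e(s,s')=u_i(s)u_i(s')(B_i-B_i')(s,s')$. For covariances, subtract from each
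factor its value at $z=0$, as in section~\ref{sec:close}. This again costs at
most $C_Mw_i(t)$. Since $K,S,V$ have bounded norms,
$\|w(t)\|_2\le C\int_0^t|\Theta-\Theta'|_s\,ds$, which gives \eqref{eq:stab}.

(c) Consider order parameters that are continuous between the jump times, with
each $c_i$ positive semidefinite. We exhibit three bounds that $\cT$ preserves.

Put $\beta=L+L^4\kappa^2T$. If $|\rho_j(t,s)|\le L^2e^{\beta(t-s)}$ for all $j$,
comparison in \eqref{eq:resp} gives $|R_i(t,s)|\le e^{\beta(t-s)}$. So this bound
on $\rho$ is preserved. By (a),
\[
\Var g_i(Y_i(t))\le C\,\E\sup_{s\le t}Z_i(s)^2\le C_1\Big(1+\int_0^t\max_jc_j(s,s)\,ds\Big),
\]
so the bound $c_j(t,t)\le C_1e^{C_1t}$ is preserved as well. Linear growth of the
coefficients gives a similar preserved bound on $m$. Its constant may depend on
$N$ and on the model.

On the closed set defined by these three bounds, \eqref{eq:stab} holds with some
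finite $M$. A sufficiently high power of $\cT$ is then a contraction, which gives
existence. Uniqueness among bounded solutions follows from \eqref{eq:stab}. The
bounds on $\rho$, $c$ and $\Var Y_i$ depend only on $L,T,\kappa$. At the fixed
point,
\[
|g_i(\Psi_i(0))-m_i|=\big|\E[g_i(\Psi_i(0))-g_i(\Psi_i(Z_i))]\big|\le C\,\E\|Z_i\|\le C .
\]

For the extended Plefka equations, add $\mu_i=\E Y_i$ and
$b_i=\E g_i'(Y_i)\in[-L,L]$ to the order parameters. The memory term contains
$b_i(y-\mu_i)$, which is $L$-Lipschitz in $y$. The same estimates apply, with
$\int_0^t(|\mu_i-\mu_i'|+|b_i-b_i'|)$ added to $w_i$ and
$\|\Psi_i(0)-\mu_i\|\le M$ added to \eqref{eq:centre}. \qed

\section{The limit process is not Gaussian}
\label{app:tanh}

We prove Proposition~\ref{pr:tanh}, starting by identifying the limit. Consider
three sites on a ring, with $K_{i,i+1}=a$ and $K_{i+1,i}=b$, where $a^2+b^2=1$
and $2ab=\eta$. By uniqueness and symmetry, their TAP solution is the same at
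each site and has $m=0$. It defines a centred process
\begin{equation}
\label{eq:lim}
dY^\circ_t=(-\lambda Y^\circ_t+n_t)\,dt+dZ_t,\qquad
n_t=\eta\int_0^t\rho^\circ(t,s)\,g(Y^\circ_s)\,ds,
\end{equation}
where $dZ=\chi\,dt+\sigma\,dW$ and $\chi$ has covariance $c^\circ$. The kernels
are continuous, and $\rho^\circ(t,t)=\E g'(Y^\circ_t)>0$.

Assign $\Theta^\circ=(0,c^\circ,\rho^\circ)$ to every site of the Gaussian
network. The row sums of $S$ and $V$ tend to $\eta$ and $1$ in $\|\cdot\|_2$, in
probability. Lemma~\ref{lem:site}(b) gives
$|\Theta^\circ-\cT\Theta^\circ|_T\to0$. The Gronwall argument of
section~\ref{sec:close} and Theorem~\ref{th:bound} then give
$\|\dd(X,Y^\circ)\|_2\to0$.

Convergence in $\dd$ implies convergence of finite-dimensional characteristic
functions, and limits of Gaussian laws are Gaussian. It therefore suffices to
show that $Y^\circ$ is not Gaussian. Suppose that it is. Let $\mathcal H$ be the
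closed linear span of the $Y^\circ_t$ in $L^2$, and let $\Pi$ project onto its
orthogonal complement.

By \eqref{eq:lim}, $Y^\circ$ and $Z$ generate the same filtration
$\mathcal F_t$. For deterministic $k$ we have
$\sigma^2\int k^2\le\Var\int k\,dZ\le C\int k^2$. Since $(\chi,Z)$ is Gaussian,
it follows that
\[
\E[\chi_t\mid\mathcal F_t]=\int_0^tk_t(s)\,dZ_s,\qquad
\sigma^2\int_0^tk_t(s)^2\,ds\le c^\circ(t,t).
\]
Because $Y^\circ$ is Gaussian,
$r^{-1}\E[Y^\circ_{t+r}-Y^\circ_t\mid\mathcal F_t]$ belongs to $\mathcal H$.
Letting $r\downarrow0$ gives $n_t+\int_0^tk_t\,dZ\in\mathcal H$. Also
$\Pi Z_t=-\int_0^t\Pi n_s\,ds$ by \eqref{eq:lim}. Hence
\[
\Pi n_t=\int_0^tk_t(s)\,\Pi n_s\,ds .
\]
Cauchy--Schwarz and Gronwall's inequality give $\Pi n_t=0$, that is,
$n_t\in\mathcal H$ for $t<T$.

Regard $n_t$ as a continuous functional of the path $y$. As an element of
$\mathcal H$, it satisfies $n_t(y+v)+n_t(y-v)=2n_t(y)$ almost surely, for each
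$v$ in the Cameron--Martin space of $Y^\circ$. The law of $Z$ has full support
among continuous paths started at zero, and $Z\mapsto Y^\circ$ is a
homeomorphism. So $Y^\circ$ has full support too, and its Cameron--Martin space
is dense. The identity therefore extends to all such paths $y$ and $v$.
Differentiating twice in the amplitude of $v$ gives
\[
\eta\int_0^t\rho^\circ(t,s)\,g''(y_s)\,v_s^2\,ds=0 .
\]
Fix $0<t<T$. Choose $v\ne0$ supported in a short interval just before $t$, on
which $\rho^\circ(t,\cdot)>0$. Choose $y$ constant there, at a point where
$g''\ne0$. Since $\eta\ne0$, this is a contradiction. \qed

\end{document}
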